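\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\bOt}[1]{\widetilde{\mathcal{O}}(#1)}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{GAP}}
\newcommand{\Pack}{\mathrm{PACK}}
\newcommand{\Adv}{\mathrm{ADV}^{\pm}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Quantum lower bounds for the value of zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove quantum query lower bounds for estimating the value of a zero-sum game with payoffs in $[-1,1]$. They limit how far the algorithms of van Apeldoorn and Gily\'en can be improved, even when no strategies have to be returned.
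For fixed $\alpha>0$, small enough $\eps$ and $m\geq n\geq\eps^{-2-\alpha}$, estimating the value of an $n\times m$ game to additive error $\eps$ takes $\Omega(\sqrt{m\log n}/\eps^2)$ queries. So does sampling a single move from an $\eps$-optimal strategy.
For $s$-sparse games the value takes $\min\{\sqrt{s}/\eps^2,s/\eps\}\cdot\eps^{o(1)}$ queries, as $s$ and $1/\eps$ both grow.
We also consider LPs with primal and dual norm bounds $R,r\geq\max\{2,6\eps\}$ and large enough $\gamma=Rr/\eps$. Estimating their optimum takes $\Omega(\sqrt{n+m}\,\gamma^2)$ queries in the dense model if $n,m\geq\gamma^{2+\alpha}$, and $\Omega(\sqrt{s}\,\gamma^2)$ queries in the sparse model if $s\geq\gamma^{2+\alpha}$.
\end{abstract}

\section{Introduction}
Every matrix $A\in[-1,1]^{n\times m}$ describes a \emph{zero-sum game}. Alice picks a row $i$, Bob simultaneously picks a column $j$, and Bob pays Alice the amount $A_{ij}$. Both may randomize, so their \emph{strategies} are points of the probability simplices $\Delta^n$ and $\Delta^m$. The \emph{value} of the game is the common optimum of two dual linear programs (LPs):
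\begin{equation}\label{eq:value}
\lambda^*=\min\{\lambda: Ay\leq\lambda e,\ y\in\Delta^m\}=\max\{\lambda: A^Tx\geq\lambda e,\ x\in\Delta^n\},
\end{equation}
with $e$ the all-one vector. Bob's strategy is \emph{$\eps$-optimal} if $Ay\leq(\lambda^*+\eps)e$, and Alice's if $A^Tx\geq(\lambda^*-\eps)e$. Passing to $-A^T$ exchanges the players, so we will assume $m\geq n$.

The classical algorithm of Grigoriadis and Khachiyan~\cite{GK95} finds $\eps$-optimal strategies with $\bOt{(n+m)/\eps^2}$ queries to $A$. Van Apeldoorn and Gily\'en~\cite{AG19a} gave quantum implementations of it with complexity $\bOt{\sqrt{n+m}/\eps^3}$ for dense matrices and $\bOt{\sqrt{s}/\eps^{3.5}}$ for matrices with $s$-sparse rows and columns. From these they derived LP-solvers with the same complexities, where a scale-invariant parameter $\gamma$ takes the place of $1/\eps$. The dense query bound has since been lowered to $\bOt{\sqrt{n+m}/\eps^{2.5}}$ by Bouland et al.~\cite{BGJ23}, see also~\cite{GJLW23}. Sannia et al.~\cite{SJLM26} obtained the incomparable bound $\bOt{(n+m)/\eps^{4/3}}$.

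The algorithms of~\cite{AG19a} compute more than their applications always need. They build strategies out of roughly $\log(nm)/\eps^2$ sampled moves, and only then estimate the value, by playing these strategies against each other~\cite[Claim~2]{AG19a}. Yet to locate the optimum of an LP, their reduction only asks whether the value of a game is positive or close to zero~\cite[Lemma~12]{AG19a}. Likewise, someone who plays the game once needs only one move. Quantum algorithms often become much cheaper when a solution vector need not be written down, so one could hope for the usual quantum scaling $1/\eps$ in these tasks.

We show that the classical exponent $2$ cannot be beaten together with a square-root dependence on the dimension. Fix $\alpha>0$ and let $\eps$ be small enough. In Section~\ref{subsec:dense} we prove that estimating $\lambda^*$ to additive error $\eps$ takes
\[
\Omega\left(\frac{\sqrt{m\log n}}{\eps^2}\right)\text{ quantum queries whenever } m\geq n\geq\eps^{-2-\alpha}.
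\]
In the wider range $m\geq n\geq1/\eps$ we get $\sqrt{m\min\{n,\eps^{-2}\}}/\eps$, up to a factor $2^{\bigO{\sqrt{\log(1/\eps)}}}$.
In Section~\ref{subsec:sparse} we prove the bound $\min\{\sqrt s/\eps^2,s/\eps\}\cdot\eps^{o(1)}$ for the sparse model, where the $o(1)$ vanishes as $s$ and $1/\eps$ both grow.
In Section~\ref{subsec:move} we extend the dense bounds to sampling one move.
In Section~\ref{sec:LP} we extend them to the optimum of an LP, with $\gamma=Rr/\eps$ in place of $1/\eps$, for all primal and dual norm bounds $R,r\geq\max\{2,6\eps\}$. For sparse LPs this covers $s\geq\gamma$.

Thus none of the four exponents $3$ and $3.5$ in~\cite{AG19a} can be replaced by a number below $2$, even if only the optimal value is wanted. A factor $\bOt{1/\sqrt\eps}$ remains between our main bound and the algorithm of~\cite{BGJ23}, and we do not close this gap.

At constant precision, lower bounds of order $\sqrt{n+m}$ follow from unstructured search~\cite{BS17,LCW19}. Sannia et al.~\cite{SJLM26} proved $\Omega(\sqrt{m\min\{n,1/\eps\}})$ for algorithms that output both strategies. A precision-dependent bound that also concerns the value, based on finding the one row of a $0/1$ matrix that lacks a zero, is reported in~\cite[Section~10.31.2]{Sen26}. Closest to our approach is the $\Omega(\sqrt m\,n^{3/2})$ bound of van Apeldoorn, Gily\'en, Gribling and de Wolf~\cite{AGGW20} for the optimum of an LP, which was adapted to sparse rows in~\cite{ApG23}. It uses LPs with $R,r=\Theta(n^2)$. The problem of proving a substantial dependence on $Rr/\eps$ was raised for semidefinite programs (SDPs) in~\cite{AG19b}.

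The LPs of~\cite{AGGW20} evaluate a majority of ORs of majorities, and we keep the two inner layers of this function. If a game is to resolve a single vote, then it is natural to give each majority about $1/\eps$ inputs, which suggests the exponent $3/2$. We replace the outer majority by a function of about $\log(n)/\eps^2$ bits. It still needs linearly many quantum queries, but a small LP separates its two cases with a constant gap. We construct it by iterating a packing problem, which is the subject of Section~\ref{sec:packing}.

\paragraph{Notation.}
We use $\log$ for the logarithm in base $2$, and $e_j$ for a standard basis vector. For $D\subseteq[d]$ and $z\in\{0,1\}^d$ we put $\chi_D(z)=(-1)^{\sum_{i\in D}z_i}$. The notation $\bOt{\cdot}$ hides polylogarithmic factors. The constants in $\Omega_\alpha$ and $\Theta_\alpha$ may depend on $\alpha$. We make no attempt to optimize constants.

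\paragraph{Computational model.}
We use the oracles of~\cite{AG19a} and count only queries, so gates and memory are free. The dense oracle returns entries of $A$ in superposition. The sparse oracle also returns the positions of the non-zero entries in each row and column. Algorithms make a fixed number of queries and must be correct with probability at least $2/3$. We write $Q(f)$ for the quantum query complexity of a partial Boolean function $f$.

By $\Gap(\eps)$ we mean the problem of deciding whether $\lambda^*\leq0$ or $\lambda^*\geq\eps$, given that one of the two holds. An estimate of $\lambda^*$ with additive error $\eps$ solves $\Gap(3\eps)$. Multiplying a small $\eps$ by a constant larger than $1$ only relaxes the conditions on the dimensions in our theorems, and does not change the form of the bounds. It therefore suffices to prove lower bounds for $\Gap(\eps)$.

\section{A hard packing problem}\label{sec:packing}
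In this section we construct the function that is used in the outer layers of our games.

\begin{definition}[Gap packing]\label{def:pack}
Let $k$ divide $d$, let $U=[d]\times\{0,1\}$, and let $\cT$ be a fixed family of $k$-element subsets of $U$. An input to $\Pack$ marks every element of $U$ as true or false. The output is
\begin{itemize}
\item true if $\cT$ contains $d/k$ pairwise disjoint sets consisting of true elements only, and
\item false if every set in $\cT$ contains at least $k/16$ false elements.
\end{itemize}
On all other inputs $\Pack$ is undefined.
\end{definition}

We want a family of polynomial size for which $Q(\Pack)=\Omega(d)$. The true inputs will come from a union of polynomially many linear codes, each of which is easy to test on its own. That such unions can be hard to test is known from work on proofs of proximity~\cite{FGL14,GR18,DGMT22}. Our analysis combines limited independence, as used in~\cite{BFNR08}, with a hybrid argument~\cite{BBBV97}. We carry it out on the Fourier expansion of the algorithm's state, a viewpoint taken from~\cite{BBC01,Zha19}.

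Throughout the section $d$ is a sufficiently large power of two, and $k$ is the power of two with $80\log d\leq k<160\log d$. In particular $32$ divides $k$, and $k$ divides $d$. By the entropy bound on binomial coefficients,
\begin{equation}\label{eq:ball}
\text{at most $2^{0.34k}$ strings in $\{0,1\}^k$ have Hamming weight at most $k/16$.}
\end{equation}
A fixed non-zero string is orthogonal to $k/2$ independent uniform vectors of $\mathbb F_2^k$ with probability $2^{-k/2}$. Hence we can fix a linear code $C\subseteq\mathbb F_2^k$ with $|C|\leq2^{k/2}$ such that all non-zero words of $C^\perp$ have weight more than $k/16$.

For a partition $P$ of $[d]$ into parts of size $k$, define
\[
C_P=\{z\in\{0,1\}^d: z|_I\in C\text{ for every part }I\in P\},
\]
where each part is read in increasing order. We call $D\subseteq[d]$ \emph{light} for $P$ if $|D\cap I|<k/32$ for every $I\in P$.

\begin{lemma}[Choice of partitions]\label{lem:partitions}
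There is a list of $d^4$ partitions such that every $D\subseteq[d]$ with $|D|\leq d/512$ is light for all but at most $d$ of them.
\end{lemma}
\begin{proof}
Draw the partitions independently, each by cutting a random ordering of $[d]$ into pieces of length $k$. Fix $D$ with $|D|\leq d/512$. A given part contains at least $k/32$ elements of $D$ with probability at most
\[
\binom{k}{k/32}512^{-k/32}\leq\left(\frac{96}{512}\right)^{k/32}\leq2^{-k/16}\leq d^{-5}.
\]
So $D$ fails to be light for a given partition with probability at most $d^{-4}$. It fails for $d$ or more partitions with probability at most $\binom{d^4}{d}d^{-4d}\leq1/d!$. Since $2^d<d!$, a union bound over $D$ finishes the proof.
\end{proof}

We fix such a list for the rest of the section.

\begin{lemma}[Some code looks uniform]\label{lem:hybrid}
Consider a quantum algorithm that makes $t\leq d/512$ queries to $z\in\{0,1\}^d$. Let $a$ be its acceptance probability for uniform $z$, and $a_P$ its acceptance probability for $z$ uniform in $C_P$. Then $|\sqrt{a_P}-\sqrt a|\leq d^{-1/2}$ for some $P$ in the list.
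\end{lemma}
\begin{proof}
We may assume that the algorithm is unitary until its final measurement, and that it uses the phase oracle $O_z$, which multiplies a basis state with index $i$ and control bit $1$ by $(-1)^{z_i}$. Its states are $\psi_\tau(z)=V_\tau O_z\psi_{\tau-1}(z)$ for $\tau\in[t]$, where $\psi_0$ and the unitaries $V_\tau$ do not depend on $z$.

Every vector-valued function of $z$ has a Fourier expansion $\phi(z)=\sum_D\chi_D(z)\widehat\phi(D)$. Define $W_\tau$ by $(W_\tau\phi)(z)=V_\tau O_z\phi(z)$. This map changes each set in the Fourier support by at most one element, so $\psi_\tau$ is supported on sets of size at most $\tau$. For a fixed $P$ we use the two (semi)norms
\[
\nrm{\phi}^2=\E_{z\in\{0,1\}^d}\nrm{\phi(z)}_2^2=\sum_D\nrm{\widehat\phi(D)}_2^2,\qquad \nrm{\phi}_P^2=\E_{z\in C_P}\nrm{\phi(z)}_2^2.
\]
Both are preserved by $W_\tau$, which is unitary for each $z$.

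Call $D$ \emph{almost light} if $|D\cap I|\leq k/32$ for all $I\in P$. If $D\neq D'$ are almost light, then their symmetric difference meets some part in at least one and at most $k/16$ elements. This intersection is not the support of a word of $C^\perp$, and therefore $\E_{z\in C_P}\chi_D(z)\chi_{D'}(z)=0$. Consequently
\begin{equation}\label{eq:isometry}
\nrm{\phi}_P=\nrm{\phi}\quad\text{whenever $\phi$ is supported on almost light sets.}
\end{equation}

Let $\Pi$ delete the Fourier coefficients of all sets that are not light for $P$, and put $\eta_\tau=\nrm{\psi_\tau-\Pi\psi_\tau}$. Note that $\Pi\psi_0=\psi_0$. We have the identity
\[
\psi_\tau-\Pi\psi_\tau=W_\tau(\psi_{\tau-1}-\Pi\psi_{\tau-1})+(W_\tau\Pi\psi_{\tau-1}-\Pi\psi_\tau).
\]
It shows that the last term has norm at most $\eta_{\tau-1}+\eta_\tau$ with respect to $\nrm{\cdot}$. That term is supported on almost light sets, so by~\eqref{eq:isometry} the same bound holds for $\nrm{\cdot}_P$. Using the identity again, now with $\nrm{\cdot}_P$, we get by induction that
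\[
\nrm{\psi_t-\Pi\psi_t}_P\leq\sum_{\tau=1}^t(\eta_{\tau-1}+\eta_\tau).
\]
Let $M$ be the projector onto the accepting outcome. By~\eqref{eq:isometry} we have $\nrm{M\Pi\psi_t}_P=\nrm{M\Pi\psi_t}$, and hence
\[
|\sqrt{a_P}-\sqrt a|=\big|\nrm{M\psi_t}_P-\nrm{M\psi_t}\big|\leq\nrm{\psi_t-\Pi\psi_t}_P+\eta_t\leq2\sum_{\tau=1}^t\eta_\tau.
\]

Finally, choose $P$ uniformly from the list. The functions $\psi_\tau$ do not depend on $P$, so Lemma~\ref{lem:partitions} gives
\[
\E_P[\eta_\tau^2]=\sum_D\nrm{\widehat\psi_\tau(D)}_2^2\,\Pr_P[D\text{ is not light}]\leq d^{-3}.
\]
Thus the average of $|\sqrt{a_P}-\sqrt a|$ is at most $2td^{-3/2}\leq d^{-1/2}$.
\end{proof}

\begin{lemma}[Gap packing is hard]\label{lem:pack}
There is a constant $d_0$ such that for every power of two $d\geq d_0$ there is a family $\cT$ with $|\cT|\leq d^{85}$ and $Q(\Pack)>d/512$.
\end{lemma}
\begin{proof}
Take any part $I$ of any partition in the list, and any word $(\omega_i)_{i\in I}$ of $C$. Let $\cT$ consist of all the resulting sets $\{(i,\omega_i):i\in I\}$. Then $|\cT|\leq d^52^{k/2}\leq d^{85}$.

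Given $z\in\{0,1\}^d$, mark the elements $(i,z_i)$ as true and the others as false. A query to this input costs one query to $z$. If $z\in C_P$ for a listed $P$, then the parts of $P$ give $d/k$ disjoint sets of true elements, so $\Pack$ is true. If $z$ is uniform, then by~\eqref{eq:ball} a given set in $\cT$ has fewer than $k/16$ false elements with probability at most $2^{-0.66k}$. In this case $\Pack$ is defined and false, except with probability $d^52^{-0.16k}\leq d^{-7}$.

An algorithm for $\Pack$ therefore has $a\leq1/3+d^{-7}$, and $a_P\geq2/3$ for every listed $P$. For large $d$, Lemma~\ref{lem:hybrid} shows that it makes more than $d/512$ queries.
\end{proof}

\section{Quantum lower bounds for games}\label{sec:games}
We start with an informal description of the games. Bob tries to show that a tree of $\Pack$ gates evaluates to true, by sending flow from the root to the leaves along sets of $\cT$. At each leaf he chooses among several columns that contain strings of $p$ signs. A string with sum $0$ costs him nothing on average, while a string with sum $2$ costs him $2/p$. Alice can either collect this cost or challenge the conservation of flow. If the root is true, then Bob can spread his flow over many strings with sum $0$. If it is false, then a fraction of the flow that depends only on the height of the tree must end in strings with sum $2$.

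For a tree of constant height with $N$ leaves, Alice can enforce all conservation constraints at once using total weight about $\sqrt{N/\log n}$. So we can afford $p\approx1/\eps$ and $N\approx\log(n)/\eps^2$. Each leaf then hides a search among about $m/N$ strings, and evaluating the tree costs about $N\cdot\sqrt{m/N}\cdot p$ queries.

\subsection{Technical lemmas}
We need the following facts about the general adversary bound $\Adv$. Here $f\circ f'$ applies $f$ to copies of $f'$ on disjoint inputs, and it is defined when all the promises involved hold.

\begin{theorem}[Adversary bound~\cite{HLS07,Rei11,LMR11,Kim13}]\label{thm:adv}
For all non-constant partial Boolean functions $f,f'$ we have $Q(f)=\Theta(\Adv(f))$ and $\Adv(f\circ f')\geq\Adv(f)\Adv(f')$.
\end{theorem}

For even $p$, let $\mathrm{BAL}_p$ be true on the strings in $\{\pm1\}^p$ with sum $0$, which we call \emph{balanced}, and false on those with sum $2$. Relating inputs at Hamming distance one in the method of Ambainis~\cite{Amb02} gives the standard bounds
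\begin{equation}\label{eq:inner}
\Adv(\mathrm{BAL}_p)\geq p/2,\qquad\Adv(\mathrm{OR}_q)\geq\sqrt q.
\end{equation}

The next notion measures the weight that Alice needs to enforce many equations.

\begin{definition}[Stretch]
A matrix $G$ with $\nu$ columns and entries in $[-1,1]$ has \emph{stretch} $\Lambda$ if every $\pi\in[-1,1]^\nu$ can be written as $G^T\xi$ with $\xi\geq0$ and $\nrm{\xi}_1\leq\Lambda$.
\end{definition}

For example, the matrix with rows $\pm e_1^T,\ldots,\pm e_\nu^T$ has stretch $\nu$. Dense matrices do much better. Bounds of the following type are known for random sign matrices~\cite{LPRT05}. We include a short proof through a version of Kashin's embedding~\cite{Kas77}.

\begin{lemma}[Matrices with small stretch]\label{lem:stretch}
For all integers $1\leq\kappa\leq\nu$ there is a sign matrix with $\nu$ columns, at most $100\nu2^\kappa$ rows, and stretch $\sqrt{8\nu/\kappa}$.
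\end{lemma}
\begin{proof}
Let $\mu=\lceil\nu/\kappa\rceil$ and $J=100\mu$, and draw $S_1,\ldots,S_J\in\{\pm1\}^\mu$ independently and uniformly. Khintchine's inequality gives $\E|\langle S_1,v\rangle|\geq\nrm{v}_2/\sqrt2$. By symmetrization and the contraction principle~\cite{LT91},
\[
\E\sup_{\nrm{v}_2=1}\Big(\E|\langle S_1,v\rangle|-\frac1J\sum_{i=1}^J|\langle S_i,v\rangle|\Big)\leq\frac2J\,\E\Big\lVert\sum_{i=1}^JS_i\Big\rVert_2\leq2\sqrt{\frac\mu J}=\frac15.
\]
So we can fix the $S_i$ such that $\frac1J\sum_i|\langle S_i,v\rangle|\geq\nrm{v}_2/2$ for all $v\in\R^\mu$.

Let $G$ have the rows $(\sigma_1S_i,\ldots,\sigma_\kappa S_i)$, for all $i\in[J]$ and $\sigma\in\{\pm1\}^\kappa$. For any $v=(v^1,\ldots,v^\kappa)\in\R^{\mu\kappa}$, the largest entry of $Gv$ is
\[
\max_i\sum_{j=1}^\kappa|\langle S_i,v^j\rangle|\geq\frac12\sum_{j=1}^\kappa\nrm{v^j}_2\geq\frac{\nrm{v}_1}{2\sqrt\mu}.
\]
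By the separating hyperplane theorem, the convex hull of the rows contains $\frac1{2\sqrt\mu}[-1,1]^{\mu\kappa}$. Hence $G$ has stretch $2\sqrt\mu\leq\sqrt{8\nu/\kappa}$. This remains true when we keep only $\nu$ of its columns.
\end{proof}

\subsection{The game}\label{subsec:game}
The construction depends on a power of two $d\geq d_0$, a power of two $p\geq2$, and integers $q\geq1$ and $L\geq h\geq1$. We take $k$ and $\cT$ from Lemma~\ref{lem:pack} and put
\[
N=(2d)^L,\qquad B=(2d)^{L-h},\qquad g=64^{-L}.
\]
We also fix a matrix $G$ with $2N$ columns and stretch $\Lambda$.

\paragraph{The function.}
Consider the complete tree of height $L$ in which the children of every internal node are labeled by $U$. It has $N$ leaves, which have height $0$, and fewer than $N$ internal nodes. The input $w$ assigns $q$ strings $w^{v,1},\ldots,w^{v,q}\in\{\pm1\}^p$ to each leaf $v$, all with sum $0$ or $2$. A leaf is true if it has a balanced string, and false otherwise. An internal node takes the value of $\Pack$ on its children, and we are promised that this is always defined. The value of the root is $\Phi(w)$, where
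\[
\Phi=\underbrace{\Pack\circ\cdots\circ\Pack}_{L\text{ times}}\circ\,\mathrm{OR}_q\circ\mathrm{BAL}_p.
\]
The leaves below a node of height $h$ form a \emph{block}, so there are $B$ blocks. We need more than one block only in the sparse case.

\paragraph{Bob's moves.}
Let $H$ be the $p\times p$ Walsh--Hadamard sign matrix with its all-one column removed. The columns of $H$ form an orthogonal basis for the vectors with sum $0$. Bob has
\begin{itemize}
\item a \emph{set column} $(v,T)$ for each internal node $v$ and each $T\in\cT$, viewed as a set of children of $v$,
\item an \emph{input column} $(v,j)$ for each leaf $v$ and each $j\in[q]$, and
\item $2(p-1)$ \emph{correction columns} for each block, one for every column of $(H\;\;{-H})$.
\end{itemize}

\paragraph{Alice's moves.}
Define a matrix $F$ with a row for each non-root node, padded with zero rows to $2N$ rows in total. Its column for $(v,T)$ is $\frac1k\sum_{u\in T}e_u-e_v$, where $e_v$ is omitted if $v$ is the root. Its column for $(v,j)$ is $-e_v$, and its correction columns are zero. For every leaf $v$, independently draw a uniform cyclic shift of $[p]$. Let $\tilde w^{v,j}$ be the string $w^{v,j}$ after this shift. The rows of $A$ are
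\begin{itemize}
\item the \emph{flow rows}, which form the matrix $\frac12GF$,
\item $p$ \emph{cost rows} for each block, which contain $\tilde w^{v,j}$ in each input column $(v,j)$ of the block, $(H\;\;{-H})$ in its correction columns, and zeros elsewhere, and
\item one \emph{budget row} for each block, which contains $-1$ in the input columns of the block, $+1$ in its correction columns, and zeros elsewhere.
\end{itemize}
The columns of $F$ have $\ell_1$-norm at most $2$, so all entries of $A$ lie in $[-1,1]$. With a single block, and with $\widetilde W$ denoting the matrix of shifted strings, the game is
\[
A=\begin{pmatrix}
\frac12GF_{\rm set}&\frac12GF_{\rm input}&0&0\\
0&\widetilde W&H&-H\\
0&-e^T&e^T&e^T
\end{pmatrix}.
\]
The correction columns let Bob cancel fluctuations between the cost rows without changing their average. The random shifts keep these fluctuations within his budget.

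\begin{lemma}[Value of the game]\label{lem:game}
Suppose that at least one of the following holds:
\[
\text{\rm(a)}\ \ h=L\text{ and }p\leq\frac{d^L}{100},\qquad
\text{\rm(b)}\ \ p\leq\frac{d^h}{2\ln(200N)},\qquad
\text{\rm(c)}\ \ p=2.
\]
If $\Phi(w)$ is true, then $\lambda^*\leq0$ with probability at least $0.99$ over the shifts. If $\Phi(w)$ is false, then $\lambda^*\geq g/(Bp+2\Lambda)$ for all shifts.
\end{lemma}
\begin{proof}
Let $\Phi(w)$ be true. Before drawing the shifts, we select a set of true nodes that we call \emph{active}, starting with the root. At an active node $v$ of height $i\geq1$, choose $d/k$ disjoint sets $T\in\cT$ of true children. Declare their $d$ elements active, and give each chosen column $(v,T)$ weight $kd^{i-1}$. At an active leaf $v$, choose a balanced string $w^{v,j}$ and give $(v,j)$ weight $1$. All other set columns and input columns get weight $0$. Call the weight vector $y$; its correction entries are chosen below.

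A non-root active node of height $i$ receives flow $d^i$ from its parent, and its own columns also have total weight $d^i$. For an inactive node both amounts are zero. Hence $Fy=0$, and all flow rows have payoff $0$.

A block has either no active leaves or exactly $d^h$ of them. In the first case we give its correction columns weight $0$. In the second case let $\bar w$ be the sum of its $d^h$ chosen strings after shifting. The entries of $\bar w$ sum to $0$, so $\bar w=-H\beta$ for a unique $\beta$, and
\[
\nrm{\beta}_1\leq\sqrt p\,\nrm{\beta}_2=\nrm{\bar w}_2.
\]
We put the positive part of $\beta$ on the columns of $H$ and its negative part on those of $-H$. Then the cost rows of the block have payoff $0$, and its budget row has payoff $\nrm{\beta}_1-d^h$.

It remains to show that $\nrm{\beta}_1\leq d^h$ in all blocks. A fixed entry of a randomly shifted balanced string is a uniform sign, so each entry of $\bar w$ is a sum of $d^h$ independent uniform signs.
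\begin{itemize}
\item[(a)] There is one block and $\E\nrm{\bar w}_2^2=pd^L$. By Markov's inequality, $\nrm{\bar w}_2>d^L$ with probability at most $p/d^L\leq0.01$.
\item[(b)] By Hoeffding's inequality, an entry of $\bar w$ exceeds $d^h/\sqrt p$ in absolute value with probability at most $2\exp(-d^h/(2p))\leq0.01/N$. We take a union bound over the at most $Bp\leq N$ entries in all blocks.
\item[(c)] Here $H$ is a single column and every balanced string equals $\pm H$, so always $|\beta|\leq d^h$.
\end{itemize}
Thus $Ay\leq0$ with probability at least $0.99$. Normalizing $y$ gives $\lambda^*\leq0$.

Now let $\Phi(w)$ be false. Put $f_u=1$ if node $u$ is false and $f_u=0$ otherwise. For a non-root node $u$ of height $i$ define
\[
\pi_u=16^{-i}f_u-(i+2)g,
\]
and set $\pi$ to zero on the padding. Since $(L+2)g\leq16^{-L}$, all entries of $\pi$ lie in $[-1,1]$. So $\pi=G^T\xi$ for some $\xi\geq0$ with $\nrm{\xi}_1\leq\Lambda$. Let $x$ put the weights $2\xi$ on the flow rows, $1/2$ on each cost row, and $g$ on each budget row. The flow rows contribute $\pi^TF$ to $x^TA$. We check that every entry of $x^TA$ is at least $g$.
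\begin{itemize}
\item Consider a set column $(v,T)$ with $v$ of height $i$. If $v$ is false, then $T$ has at least $k/16$ false elements. So in all cases
\[
\frac1k\sum_{u\in T}\pi_u\geq16^{-i}f_v-(i+1)g.
\]
If $v$ is not the root, then subtracting $\pi_v$ leaves at least $g$. If $v$ is the root, then $f_v=1$ and the entry is at least $16^{-L}-(L+1)g\geq g$.
\item Consider an input column $(v,j)$. The cost rows contribute half the sum of $w^{v,j}$, which is at least $f_v$. The flow rows contribute $-\pi_v=2g-f_v$, and the budget row contributes $-g$.
\item In a correction column the cost rows contribute $0$ and the budget row contributes $g$.
\end{itemize}
Finally $\nrm{x}_1\leq2\Lambda+B(p/2+g)\leq Bp+2\Lambda$, so the bound on $\lambda^*$ follows from~\eqref{eq:value}.
\end{proof}

\begin{lemma}[Query cost of the game]\label{lem:cost}
Assume one of the conditions of Lemma~\ref{lem:game}, and let $0<\eps\leq g/(Bp+2\Lambda)$. Solving $\Gap(\eps)$ on the above games takes at least $2^{-\bigO{L}}N\sqrt q\,p$ quantum queries, with either the dense or the sparse oracle.
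\end{lemma}
\begin{proof}
Given $w$, draw the shifts and run an algorithm for $\Gap(\eps)$ on $A$. Each entry of $A$ depends on at most one bit of $w$, and the positions of the non-zero entries do not depend on $w$. So each query can be simulated with $\bigO{1}$ queries to $w$. By Lemma~\ref{lem:game} we obtain $\Phi(w)$ with probability at least $0.99\cdot\frac23$, and a constant number of repetitions raises this above $2/3$.

On the other hand, Lemma~\ref{lem:pack} and Theorem~\ref{thm:adv} give $\Adv(\Pack)\geq c_0d$ for an absolute constant $c_0>0$. By Theorem~\ref{thm:adv} and~\eqref{eq:inner} we conclude that $Q(\Phi)=\Omega((c_0d)^L\sqrt q\,p)$.
\end{proof}

\subsection{Dense matrices}\label{subsec:dense}
For dense games we take $h=L$, and we take $G$ from Lemma~\ref{lem:stretch} with $\nu=2N$, so that $\Lambda=4\sqrt{N/\kappa}$. We will choose $d,L,p$ and $\kappa\in[N]$ such that
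\begin{equation}\label{eq:conditions}
2\leq p\leq\frac{d^L}{100},\qquad p+8\sqrt{\frac N\kappa}\leq\frac g\eps,\qquad201N2^\kappa\leq n,\qquad Nd^{85}\leq\frac m4,
\end{equation}
and then set $q=\lfloor m/(2N)\rfloor\geq m/(4N)$. The first two conditions let us apply Lemma~\ref{lem:cost}. The game has at most $200N2^\kappa+p+1\leq n$ rows and at most $Nd^{85}+Nq+2p\leq m$ columns. Duplicating rows and columns makes it exactly $n\times m$ without changing its value. Under~\eqref{eq:conditions}, solving $\Gap(\eps)$ on $n\times m$ games therefore takes at least
\begin{equation}\label{eq:dense}
2^{-\bigO{L}}\sqrt{mN}\,p
\end{equation}
queries, even with a sparse oracle. Our main bound uses a tree of constant height.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is an $\eps_0>0$ such that the following holds for $0<\eps\leq\eps_0$ and $m\geq n\geq\eps^{-2-\alpha}$. Solving $\Gap(\eps)$ on $n\times m$ games, or estimating their value to additive error $\eps$, takes $\Omega_\alpha(\sqrt{m\log n}/\eps^2)$ quantum queries.
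\end{theorem}
\begin{proof}
We may assume $\alpha\leq1$, and then $\eps^{-2}\leq n^{1-\alpha/3}$. Put $L=\lceil510/\alpha\rceil$ and $\kappa=\lfloor\frac\alpha6\log n\rfloor$. Let $d$ and $p$ be the largest powers of two with
\[
N=(2d)^L\leq\kappa\left(\frac g{16\eps}\right)^2,\qquad p\leq\frac g{2\eps}.
\]
These inequalities give the second condition in~\eqref{eq:conditions}. Since $L$ and $g$ depend only on $\alpha$, we have $N=\Theta_\alpha(\log(n)/\eps^2)$ and $p=\Theta_\alpha(1/\eps)$. If $\eps_0$ is small enough, then $n$ is large, $d\geq d_0$, $1\leq\kappa\leq N$, and the first condition holds.

Moreover $N\leq n^{1-\alpha/3}\log n\leq n$, so that $d^{85}\leq N^{85/L}\leq n^{\alpha/6}$. Also $2^\kappa\leq n^{\alpha/6}$. Thus $N2^\kappa$ and $Nd^{85}$ are both at most $n^{1-\alpha/6}\log n$, which gives the last two conditions for large $n$. The theorem now follows from~\eqref{eq:dense}.
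\end{proof}

When the dimensions are smaller we make room for the set columns by using more levels of smaller gates.

\begin{theorem}\label{thm:all}
There is a constant $\eps_0>0$ such that the following holds for $0<\eps\leq\eps_0$ and $m\geq n\geq1/\eps$. Solving $\Gap(\eps)$ on $n\times m$ games, or estimating their value to additive error $\eps$, takes at least
\[
\frac{\sqrt{m\min\{n,\eps^{-2}\}}}{\eps}\cdot2^{-\bigO{\sqrt{\log(1/\eps)}}}
\]
quantum queries.
\end{theorem}
\begin{proof}
Write $K=\min\{n,\eps^{-2}\}$ and $\ell=\sqrt{\log(1/\eps)}$, so that $2^{\ell^2}\leq K\leq2^{2\ell^2}$. We may assume that $\ell$ is large. Take $\kappa=1$ and $d=2^{\lceil\ell\rceil}$. Let $L$ be the largest integer with $(2d)^L\leq2^{-100\ell}K$, and let $p$ be the largest power of two that is at most $2^{-105\ell}/\eps$. Then $1\leq L\leq2\ell$, and
\[
g\geq2^{-12\ell},\qquad N\geq2^{-102\ell}K,\qquad d^L=2^{-L}N\geq2^{-104\ell}/\eps.
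\]
The last inequality gives the first condition in~\eqref{eq:conditions}. The second holds because $p+8\sqrt N\leq9\cdot2^{-50\ell}/\eps$. The other two follow from $N\leq2^{-100\ell}n$ and $d^{85}\leq2^{85\ell+85}$. Substituting $N$ and $p$ in~\eqref{eq:dense} gives the bound.
\end{proof}

\subsection{Sparse matrices}\label{subsec:sparse}
An $s\times s$ matrix is $s$-sparse, so the dense bounds cover $s\geq1/\eps$. For smaller $\eps$ this is no longer enough, since such a matrix can be read with $s^2$ queries. We then use many blocks, and let Alice check the conservation constraints one at a time.

\begin{theorem}\label{thm:sparse}
There are constants $s_0$ and $\eps_0>0$ such that the following holds for $s\geq s_0$ and $0<\eps\leq\eps_0$. Given a sparse oracle for a game with $s$-sparse rows and columns, solving $\Gap(\eps)$ or estimating the value to additive error $\eps$ takes at least
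\[
\min\left\{\frac{\sqrt s}{\eps^2},\frac s\eps\right\}\cdot2^{-\bigO{\ell}},\qquad\text{where }\ell=\sqrt{\log(1/\eps)}+\frac{\log(1/\eps)}{\log s},
\]
quantum queries, already for games with $n,m\leq s/\eps$. If $\alpha>0$, $s\geq\eps^{-2-\alpha}$ and $\eps$ is small enough in terms of $\alpha$, then $\Omega_\alpha(\sqrt{s\log s}/\eps^2)$ queries are needed.
\end{theorem}
\begin{proof}
The bound~\eqref{eq:dense} holds with a sparse oracle. So the last statement and the case $s\geq1/\eps$ follow from the proofs of Theorems~\ref{thm:main} and~\ref{thm:all} with $n=m=s$.

Let $s<1/\eps$. Take $q=1$, and let $G$ have the rows $\pm e_u^T$, so that $\Lambda=2N$. We choose the other parameters in the following order:
\begin{itemize}
\item $d$ is the largest power of two that is at most $\min\{s^{1/100},2^{\sqrt{\log(1/\eps)}}\}$,
\item $L$ is the largest integer with $5(128d)^L\leq1/\eps$,
\item $h$ is the largest integer with $h\leq L$ and $3(2d)^h\leq s$,
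\item $p$ is the largest power of two that is at most $\max\{2,d^h/(2\ln(200N))\}$.
\end{itemize}
For suitable $s_0$ and $\eps_0$ we have $d\geq d_0$ and $L\geq h\geq1$. Condition (b) or (c) of Lemma~\ref{lem:game} holds. Also $p\leq d^h$, so $Bp\leq N$ and $g/(Bp+2\Lambda)\geq g/(5N)\geq\eps$.

A flow row has at most $2|\cT|\leq2d^{85}\leq s$ non-zero entries. A cost row or budget row has at most $(2d)^h+2p\leq s$, and a column has at most $\max\{2k+2,p+3\}\leq3(2d)^h\leq s$. There are at most $6N$ rows and $(d^{85}+3)N$ columns, and both numbers are at most $s/\eps$.

By the choice of $d$ we have $d\leq2^\ell$ and $L\leq\log(1/\eps)/\log(2d)\leq100\ell$. The maximality of $L$ and $h$ then gives
\[
N\geq\frac{64^{-L}}{640d\,\eps}\geq\frac{2^{-\bigO{\ell}}}{\eps},\qquad(2d)^h\geq\min\left\{N,\frac s{6d}\right\}\geq2^{-\bigO{\ell}}s,
\]
where the last step uses $s<1/\eps$. Since $2^h$ and $\ln(200N)$ are both $2^{\bigO{\ell}}$, we also have $p\geq2^{-\bigO{\ell}}s$. By Lemma~\ref{lem:cost} the number of queries is at least $2^{-\bigO{L}}Np\geq2^{-\bigO{\ell}}s/\eps$.
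\end{proof}

\subsection{Playing a single move}\label{subsec:move}
We say that an algorithm \emph{plays $\eps$-optimally} for a player if, on every game, it outputs one move whose distribution is within total variation distance $1/10$ of an $\eps$-optimal strategy for that player. For example, it could prepare a quantum state $\sum_j\sqrt{y_j}\,|j\rangle$ and measure it.

\begin{theorem}\label{thm:move}
Under the respective assumptions on $n$ and $m$, and for a possibly smaller $\eps_0$, the bounds of Theorems~\ref{thm:main} and~\ref{thm:all} also hold for playing $\eps$-optimally, for either player.
\end{theorem}
\begin{proof}
Put $\theta=10\eps$ and take an instance $A$ of $\Gap(2\theta)$ of size $(n-1)\times(m-1)$. The stated lower bounds apply to this problem, so it suffices to solve it using one move.

For Bob, duplicate a row and then append the column $\theta e$. The new game has value at most $\min\{\lambda^*,\theta\}$. Suppose an $\eps$-optimal strategy puts weight $\mu$ on the new column. Playing it against Alice's optimal strategy for $A$ shows that
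\[
(1-\mu)\lambda^*+\mu\theta\leq\min\{\lambda^*,\theta\}+\eps.
\]
If $\lambda^*\leq0$ this gives $\mu\leq1/10$, and if $\lambda^*\geq2\theta$ it gives $\mu\geq9/10$. Checking whether the sampled move is the new column thus solves $\Gap(2\theta)$ with probability at least $4/5$.

For Alice, duplicate a column and then append the row $\theta e^T$. The weight $\mu$ of this row in an $\eps$-optimal strategy satisfies $(1-\mu)\lambda^*+\mu\theta\geq\max\{\lambda^*,\theta\}-\eps$. Now $\mu\geq9/10$ if $\lambda^*\leq0$, and $\mu\leq1/10$ if $\lambda^*\geq2\theta$.
\end{proof}

\section{Reduction of zero-sum games to general LP-solving}\label{sec:LP}
In this section we transfer our bounds to the LPs considered in~\cite[Section~4]{AG19a}. These are primal-dual pairs
\begin{equation}\label{eq:LP}
\opt=\max\{b^Ty: Ay\leq c,\ y\geq0\}=\min\{c^Tx: A^Tx\geq b,\ x\geq0\},
\end{equation}
where the entries of $A$, $b$ and $c$ lie in $[-1,1]$. The solver is told numbers $R$ and $r$ such that some optimal pair has $\nrm{y}_1\leq R$ and $\nrm{x}_1\leq r$. In the sparse model, $s$ bounds the sparsity of $b$, of $c$, and of the rows and columns of $A$. We put $\gamma=Rr/\eps$. For $r\geq2$ this is within a constant factor of the parameter $R(r+1)/\eps$ of~\cite{AG19a}.

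Viewing a game directly as an LP gives constant $R$ and $r$. The following scaling shows that the hardness persists when $\gamma$ is large because of $R$ or $r$.

\begin{lemma}\label{lem:LP}
Let $R,r\geq\max\{2,6\eps\}$. To solve $\Gap(12/\gamma)$ on an $n\times m$ game, it suffices to estimate $\opt$ to additive error $\eps$ for one LP of the form~\eqref{eq:LP}, with $n+1$ constraints, $m+2$ variables and norm bounds $R$ and $r$. This LP contains the game as a submatrix, and its other entries do not depend on the game.
\end{lemma}
\begin{proof}
Let $A$ be the game. Put $\theta=12/\gamma\leq1$ and $A'=(A\;\;\theta e)$, and consider the dual pair
\begin{align*}
\max\ \ &-\zeta & \min\ \ &-\mu\\
\text{s.t.}\ \ &A'y-\tfrac2r\zeta e\leq0 & \text{s.t.}\ \ &A'^Tx-\tfrac2R\mu e\geq0\\
&-\tfrac2Re^Ty\leq-1 & &-\tfrac2re^Tx\geq-1\\
&y\geq0,\ \zeta\geq0, & &x\geq0,\ \mu\geq0.
\end{align*}
All coefficients lie in $[-1,1]$. Let $x^*$ and $y^*$ be optimal strategies for $A$.

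If $\lambda^*\leq0$, then $y=\frac R2(y^*,0)$ with $\zeta=0$ is feasible, and so is $x=0$ with $\mu=0$. The two objective values agree, so $\opt=0$.

If $\lambda^*\geq\theta$, take $y=\frac R2e_{m+1}$, $x=\frac r2x^*$ and $\zeta=\mu=Rr\theta/4=3\eps$. Both solutions are feasible, so $\opt=-3\eps$.

In both cases these optimal solutions have $\ell_1$-norms at most $R/2+3\eps\leq R$ and $r/2+3\eps\leq r$. An estimate with additive error $\eps$ distinguishes the two values of $\opt$.
\end{proof}

\begin{theorem}\label{thm:LP}
Fix $\alpha>0$. Let $R,r\geq\max\{2,6\eps\}$, and let $\gamma=Rr/\eps$ be large enough in terms of $\alpha$. The number of quantum queries needed to estimate the optimum of~\eqref{eq:LP} to additive error $\eps$ is
\begin{itemize}
\item $\Omega_\alpha\big(\sqrt{(n+m)\log\min\{n,m\}}\;\gamma^2\big)$ in the dense model, if $n,m\geq\gamma^{2+\alpha}$,
\item at least $\sqrt{(n+m)\min\{n,m,\gamma^2\}}\;\gamma\cdot2^{-\bigO{\sqrt{\log\gamma}}}$ in the dense model, if $n,m\geq\gamma$,
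\item $\Omega_\alpha\big(\sqrt{s\log s}\;\gamma^2\big)$ in the sparse model, if $s\geq\gamma^{2+\alpha}$,
\item at least $\min\{\sqrt s\,\gamma^2,s\gamma\}\cdot2^{-\bigO{\sqrt{\log\gamma}}}$ in the sparse model, if $s\geq\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $(A,b,c)$ by $(-A^T,-c,-b)$ negates $\opt$, exchanges $n$ with $m$, and exchanges $R$ with $r$. So we may assume $m\geq n$. Take the games of Theorem~\ref{thm:main} or Theorem~\ref{thm:all} with gap $12/\gamma$ and size $(n-2)\times(m-2)$, and duplicate one row. Lemma~\ref{lem:LP} turns them into $n\times m$ LPs, which proves the dense bounds.

The positions of the non-zero entries of these LPs do not depend on the hidden input $w$, so a sparse oracle does not help. Taking $n=m=s$ proves the sparse bounds.
\end{proof}

An LP is an SDP whose matrices are diagonal. The two dense bounds therefore also apply, under the same conditions, to quantum SDP-solvers in the sparse-matrix input model of~\cite{AGGW20,AG19b}, already at SDP sparsity $1$.

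\end{document}
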